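\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hM}{\widehat M}
\newcommand{\hR}{\widehat R}
\newcommand{\hS}{\widehat S}
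\newcommand{\Th}{\Theta}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Periodic Turnpikes without Precommitment:\\ A Sharp Threshold in Stochastic
Linear-Quadratic Control with Mean-Field Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
A stochastic linear-quadratic problem whose cost contains conditional expectations is
time-inconsistent, and the known turnpike theorems describe a controller who can precommit.
This paper studies the affine closed-loop equilibria of a controller who cannot. The coefficients
are periodic, and mean-field terms occur in the cost only. The weight $M$ on fluctuations and the
weight $\hM$ on means are positive semi-definite, mutually comparable, and uniformly positive in the
control. If $M\le2\hM$, then for every stabilizable and exactly detectable system the equilibria
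have a periodic exponential turnpike. The constant $2$ is sharp. For $\hM=I$, $M=\kappa I$ and any
$\kappa>2$, the period map of the equilibrium Riccati system can approximate any smooth
orientation-preserving embedding of a ball in the positive orthant of $\R^n$, $n\ge2$. This happens
for mean-square stable systems with one control and one Brownian motion. With a two-dimensional
state, the equilibrium gain can follow any prescribed binary sequence as the horizon grows, and even
the time-averaged turnpike property can fail.

\medskip
\noindent{\bf Key words.}
Turnpike property, time inconsistency, closed-loop equilibrium, mean-field cost, periodic
coefficients, Riccati system, exact detectability, universality.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49N20, 93E20, 91A15, 37N35.

\section{Introduction}\label{sec:intro}

We work on a complete probability space with a filtration $\{\mathscr F_t\}_{t\ge0}$ satisfying the
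usual conditions and a one-dimensional Brownian motion $W$. We write $\E_t$ for conditional
expectation given $\mathscr F_t$, and assume that $\mathscr F_0$ is atomless. For an initial pair
$(t,x)\in[0,T)\times\R^n$ and an $\R^m$-valued control $u$, the state equation is
\begin{equation}\label{state}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\qquad X(t)=x .
\end{equation}
With $Z$ denoting the column vector $(X;u)$, the cost functional is
\begin{equation}\label{cost}
J_T(t,x;u)=\E_t\int_t^T\Big[\lan MZ,Z\ran+\lan\bar M\,\E_tZ,\E_tZ\ran
+2\lan q,X\ran+2\lan r,u\ran\Big]ds .
\end{equation}
All coefficients are deterministic functions of $s$ with period $\tau>0$. We set
\[
M=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix},\qquad
\hM=M+\bar M=\begin{pmatrix}\widehat Q&\hS^\top\\\hS&\hR\end{pmatrix}.
\]
Thus the fluctuation $Z-\E_tZ$ carries the weight $M$, and the mean $\E_tZ$ carries the weight
$\hM$. The model case $\hM=I$, $M=\kappa I$, $q=0$, $r=0$ is the usual quadratic cost with a
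variance penalty:
\begin{equation}\label{model}
\E_t\int_t^T\Big[|Z|^2+(\kappa-1)|Z-\E_tZ|^2\Big]ds .
\end{equation}

Because $\E_t$ enters \eqref{cost} nonlinearly, a control that is optimal at time $0$ is in general
no longer optimal at a later time. Carrying it out requires precommitment. Following Strotz
\cite{Strotz}, a controller without that ability looks for a feedback law that it will never want to
abandon for a short while. A {\it strategy} is a pair of bounded measurable functions
$\Th:[0,T]\to\R^{m\times n}$ and $v:[0,T]\to\R^m$. We write $J_T(t,x;\Th,v)$ for the cost of the
feedback $u=\Th X+v$.

\medskip
\noindent{\bf Problem (TC)$_T$.} Find a strategy $(\Th,v)$ such that, for almost every $t\in[0,T)$,
\[
\liminf_{\e\downarrow0}\frac{J_T(t,x;\Th,v+\xi{\bf 1}_{[t,t+\e]})-J_T(t,x;\Th,v)}{\e}\ge0,
\qquad\forall x\in\R^n,\ \xi\in\R^m .
\]
Such a strategy is called a {\it closed-loop equilibrium}. The state and control that it generates
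from $(0,x)$ form the {\it equilibrium pair} $(X_T,u_T)$.

\medskip
The precommitted mean-field linear-quadratic (LQ) problem was solved by Yong \cite{Yong13}.
Equilibria were studied for mean-variance portfolios by Basak--Chabakauri \cite{BC}, in open-loop
form by Hu--Jin--Zhou \cite{HJZ}, and for general diffusions by Bj\"ork--Khapko--Murgoci \cite{BKM}.
For mean-field LQ problems, Yong \cite{Yong17} and Wang \cite{Wang} described closed-loop equilibria
by systems of Riccati equations. These results concern a fixed horizon.

The turnpike property says that, on a long horizon, the solution stays close to one
horizon-independent regime except near the two endpoints; see the survey \cite{TZ}. For stochastic
LQ problems it was first proved by Sun--Wang--Yong \cite{SWY}. Sun--Yong treated mean-field problems
\cite{SYmf} and periodic coefficients \cite{SYper}. Sun--Yuan--Zhang \cite{SYZ}, the starting point
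of this paper, obtained a periodic exponential turnpike for mean-field problems under
stabilizability and exact detectability. Recent work covers common noise \cite{BJ}, graphon
interactions \cite{BCJ} and exploratory control with indefinite costs \cite{HLWX}.

These turnpike theorems concern the control that is optimal at time $0$. For the cost \eqref{cost}
they therefore presuppose a commitment whose length tends to infinity. We ask whether the turnpike
survives without it. We know of no earlier answer. The difficulty is structural. In the precommitted
problem the two Riccati equations are solved one after the other, and their solutions increase with
$T$. In Problem (TC)$_T$ each equation feeds the other, and monotonicity in $T$ is lost.

We find a threshold that depends on neither the dimension nor the dynamics. The main results are the
following.

\medskip
$\bullet$ Assume the positivity and comparability condition (A2) below, stabilizability and exact
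detectability. If $M\le2\hM$, the equilibrium Riccati system has exactly one bounded nonnegative
solution on $[0,\infty)$. It is periodic and stabilizing, and the equilibrium pairs have the
exponential turnpike property (Theorems \ref{thm:riccati} and \ref{thm:turnpike}). Neither the noise
nor $\bar M$ has to be small. If $M$ is uniformly positive definite, every bounded $\bar M\ge-M/2$
is allowed.

\medskip
$\bullet$ For the cost \eqref{model} with any $\kappa>2$, the equilibrium Riccati system is
universal. By choosing a mean-square stable periodic system with scalar control, its period map can
be made to approximate any smooth orientation-preserving embedding of a ball in $(0,\infty)^n$,
$n\ge2$ (Theorem \ref{thm:universal}).

\medskip
$\bullet$ Consequently, for every $\kappa>2$ there are systems with $n=2$ and $m=1$ whose
precommitted optimum has an exponential turnpike, while their equilibria have no turnpike even in
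mean and on time average (Corollary \ref{cor:chaos}). Nonconvergence of the Riccati solutions occurs
on open sets of coefficients (Corollary \ref{cor:open}).

\medskip
Unlike \cite{SYZ}, we keep expectations out of the state equation, so the controllers at different
times agree on the dynamics. Uniqueness of equilibria always refers to affine strategies. The
threshold is sharp over the class of all systems; a particular system may have a turnpike above it.

The positive result rests on an exact identity for two solutions of the Riccati system (Lemma
\ref{lem:identity}), in which the only term of uncertain sign is $2\hM-M$. It yields a contraction
in Thompson's metric. Contraction methods for classical Riccati equations go back to Bougerol
\cite{Bougerol}, and Gaubert--Qu \cite{GQ} used Thompson's metric for the order-preserving flow of
stochastic LQ control. The negative result is in the spirit of the theorems of Smale \cite{Smale} on
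competing species and Boldrin--Montrucchio \cite{BM} on heavily discounted nonlinear growth models.
Indeterminacy of equilibria under time inconsistency is known in savings models \cite{KS}. Our
construction uses the ridge-function argument of \cite{LLPS}, together with an integral identity
that removes a sign constraint precisely when $\kappa>2$.

Section \ref{sec:pre} states the assumptions and solves Problem (TC)$_T$. Section \ref{sec:bounds}
proves bounds that are uniform in $T$. Sections \ref{sec:riccati} and \ref{sec:turnpike} prove the
turnpike property for the Riccati system and for the equilibrium pair. Section \ref{sec:above}
treats the case $\kappa>2$.

\section{Preliminaries}\label{sec:pre}

For a symmetric matrix $H$ we write $H[z,z']=\lan Hz,z'\ran$ and $H[z]=H[z,z]$. For a gain $\Th$,
a symmetric $n\times n$ matrix function $P$, and a symmetric $H$ of size $n+m$, put
\begin{gather*}
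A_\Th=A+B\Th,\qquad C_\Th=C+D\Th,\qquad
H^\Th=\begin{pmatrix}I\\\Th\end{pmatrix}^{\!\top}H\begin{pmatrix}I\\\Th\end{pmatrix},\\
\cN(P)=(C\ \ D)^\top P\,(C\ \ D),\qquad
\cL_\Th P=\dot P+PA_\Th+A_\Th^\top P+C_\Th^\top PC_\Th .
\end{gather*}
The {\it homogeneous system} is \eqref{state} with $b=\sigma=0$. For it, the feedback $u=\Th X$
gives $\frac d{ds}\E P[X]=\E(\cL_\Th P)[X]$. The letter $K$ denotes positive constants that may
change from line to line and never depend on $T$.

A bounded $\tau$-periodic $\Th$ is a {\it stabilizer} if $\E|X(s)|^2$ decays exponentially for the
homogeneous system with $u=\Th X$. A triple $[A,C\,|\,E]$ is {\it exactly detectable} if every
solution of $dX=AX\,ds+CX\,dW$, $X(0)\in\R^n$, that satisfies $EX=0$ almost everywhere also
satisfies $\E|X(s)|^2\to0$. We use the following assumptions.

\medskip
\noindent{\bf(A1)} The coefficients of \eqref{state} and \eqref{cost} are bounded, measurable and
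$\tau$-periodic, and $M$, $\bar M$ are symmetric.

\medskip
\noindent{\bf(A2)} $M\ge0$, $R$ is uniformly positive definite, and there are constants $\delta>0$
and $\kappa\ge1$ such that $\delta\hM(s)\le M(s)\le\kappa\hM(s)$ for all $s$.

\medskip
\noindent{\bf(A3)} A stabilizer exists, and
$[A-BR^{-1}S,\,C-DR^{-1}S\,|\,(Q-S^\top R^{-1}S)^{1/2}]$ is exactly detectable.

\medskip
By (A2), $\hM\ge0$ and $\hR$ is uniformly positive definite. If $M$ is uniformly positive definite,
then the existence of $\delta$ and the detectability condition are automatic.

The {\it equilibrium Riccati system} is
\begin{equation}\label{ERE}\left\{\begin{aligned}
&\dot P+PA_\Th+A_\Th^\top P+(\cN(P)+M)^\Th=0,\\
&\dot\Pi+\Pi A_\Th+A_\Th^\top\Pi+(\cN(P)+\hM)^\Th=0,\\
&\Th=-(\hR+D^\top PD)^{-1}(B^\top\Pi+D^\top PC+\hS).
\end{aligned}\right.\end{equation}
A {\it solution} is a locally absolutely continuous pair $(P,\Pi)$ of symmetric matrix functions,
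with $P\ge0$, that satisfies \eqref{ERE} almost everywhere. We call $\Th$ its {\it gain}.

A {\it path} is a deterministic pair $z=(y;w)$ with $w$ locally square integrable and
$\dot y=Ay+Bw$. It starts from $(t,x)$ if $y(t)=x$, and it is a {\it$\Th$-path} if $w=\Th y$. Let
$(P,\Pi)$ be a solution, $z=(y;\Th y)$ a $\Th$-path, and $z'=(y';w')$ any path. Then
\begin{align}
-\tfrac d{ds}P[y]&=(\cN(P)+M)[z],\label{I1}\\
-\tfrac d{ds}\Pi[y,y']&=(\cN(P)+\hM)[z,z'].\label{I2}
\end{align}
The first identity restates the equation for $P$. For the second, write $w'=\Th y'+k$. The terms
without $k$ agree by the equation for $\Pi$. By the formula for $\Th$, the terms with $k$ equal
$-\lan B^\top\Pi y,k\ran$ on both sides.

Characterizations of the following type are known \cite{Yong17,Wang}. We give a proof because our
coefficients are only measurable and $\bar M$ has no sign.

\begin{proposition}\label{prop:finite}
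Let {\rm(A1)--(A2)} hold. For every $T>0$, system \eqref{ERE} has a unique solution $(P_T,\Pi_T)$ on
$[0,T]$ that vanishes at $T$. Up to null sets, Problem {\rm(TC)$_T$} has a unique equilibrium
$(\Th_T,v_T)$. Here $\Th_T$ is the gain of $(P_T,\Pi_T)$, and $v_T$ is obtained by inserting this
solution in
\begin{gather}
\dot\varphi+A_\Th^\top\varphi+C_\Th^\top P\sigma+\Th^\top r+\Pi b+q=0,\label{phi}\\
v=-(\hR+D^\top PD)^{-1}(B^\top\varphi+D^\top P\sigma+r),\label{v}
\end{gather}
and taking the solution $\varphi=\varphi_T$ with $\varphi_T(T)=0$.
\end{proposition}

\begin{proof}
Take any strategy $(\Th,v)$. Define $P$ and $\Pi$ by the first two equations of \eqref{ERE}, which
are now linear, with zero terminal values. It\^o's formula for the homogeneous system gives
\begin{equation}\label{Prep}
P(t)[x]=\E\int_t^TM^\Th[X]\,ds\ge0 .
\end{equation}
Put $\cR=\hR+D^\top PD$ and $\Gamma=\cR\Th+B^\top\Pi+D^\top PC+\hS$. Let $\varphi$ solve
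\eqref{phi} with $\Gamma^\top v$ added to the left side and $\varphi(T)=0$. Put
$\gamma=\cR v+B^\top\varphi+D^\top P\sigma+r$.

Apply $u=\Th X+v+k$ to \eqref{state}, with $k$ bounded and deterministic, and let $(y;w)=\E Z$.
The process $X-y$ starts at zero and has drift $A_\Th(X-y)$ and diffusion coefficient
$C_\Th(X-y)+Cy+Dw+\sigma$. It\^o's formula for $P[X-y]$ yields
\[
J_T(t,x;\Th,v+k)=\int_t^T\Big\{P[Cy+Dw+\sigma]+\hM[(y;w)]+2\lan q,y\ran+2\lan r,w\ran\Big\}ds .
\]
Adding the derivative of $\Pi[y]+2\lan\varphi,y\ran$ to the integrand, we find
\[
J_T(t,x;\Th,v+k)-J_T(t,x;\Th,v)=\int_t^T\Big\{\cR[k]+2\lan k,\Gamma y+\gamma\ran\Big\}ds .
\]
At a common Lebesgue point $t$ of $\cR$, $\Gamma$ and $\gamma$, the quotient in Problem (TC)$_T$
therefore tends to $\cR(t)[\xi]+2\lan\xi,\Gamma(t)x+\gamma(t)\ran$. Hence $(\Th,v)$ is an
equilibrium exactly when $\Gamma=0$ and $\gamma=0$ almost everywhere. These conditions are
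\eqref{ERE}, \eqref{phi} and \eqref{v}.

It remains to solve \eqref{ERE}. Its right side is locally Lipschitz near the set $\{P\ge0\}$, so
there is a unique maximal backward solution, and $P\ge0$ on it by \eqref{Prep}. Write
$H=\cN(P)+\hM$. Let $z$ be the $\Th$-path from $(t,x)$, and let $z'$ be any path from $(t,x)$.
Identity \eqref{I2} gives $\int_t^TH[z,z'-z]\,ds=0$, and so
\begin{equation}\label{pyth}
\Pi(t)[x]=\int_t^TH[z]\,ds=\int_t^T\big\{H[z']-H[z'-z]\big\}ds .
\end{equation}
By \eqref{I1} and (A2), $0\le P\le\kappa\Pi$. Taking $w'=0$ in \eqref{pyth} bounds $|\Pi(t)|$ by a
$T$-dependent multiple of $1+\int_t^T|\Pi|\,ds$. Gronwall's inequality excludes blow-up.
\end{proof}

When $\hM=M$, the solution has $P=\Pi$ and \eqref{ERE} becomes the classical Riccati equation
\begin{equation}\label{classical}
\cL_\Th P+M^\Th=0,\qquad\Th=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S).
\end{equation}
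Let $P_T^\circ$ be its solution with $P^\circ_T(T)=0$. Then $P_T^\circ(t)[x]$ is the minimum of
$\E\int_t^TM[Z]\,ds$ for the homogeneous system. We take the next result from
\cite[Propositions 4.2 and 4.3]{SYZ} and \cite[Proposition 3.3]{SYper}. The further hypotheses made
in \cite{SYZ} concern mean-field coefficients, which do not enter \eqref{classical}.

\begin{lemma}\label{lem:classical}
Let {\rm(A1)--(A3)} hold. Equation \eqref{classical} has a $\tau$-periodic solution $P^\circ\ge0$
whose gain $\Th^\circ$ is a stabilizer, and
\[
\sup_{t\ge0}|P^\circ(t)-P^\circ_{t+L}(t)|\to0\qquad\text{as }L\to\infty .
\]
There is also a $\tau$-periodic, uniformly positive definite $Y$ with $\cL_{\Th^\circ}Y=-I$.
\end{lemma}

\section{Stability and uniform bounds}\label{sec:bounds}

Under detectability alone, $P^\circ$ may be singular. We begin with its kernel
$\cK(t)=\ker P^\circ(t)$.

\begin{lemma}\label{lem:kernel}
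Let {\rm(A1)--(A3)} hold.

{\rm(i)} Let $z=(y;\Th^\circ y)$ be a path with $y(t)\in\cK(t)$. Then $y(s)\in\cK(s)$ for $s\ge t$.
Moreover, $\hM[z]=0$ and $C_{\Th^\circ}y\in\cK$ almost everywhere on $[t,\infty)$.

{\rm(ii)} There is $c_0>0$ with the following property. If a symmetric matrix $G$ annihilates
$\cK(t)$ and $G\le aI$ with $a\ge0$, then $G\le(a/c_0)P^\circ(t)$.
\end{lemma}

\begin{proof}
By \eqref{classical},
$P^\circ(s)[y(s)]+\int_t^s\{P^\circ[C_{\Th^\circ}y]+M[z]\}=P^\circ(t)[y(t)]=0$.
Every term on the left is nonnegative, and $\hM\le M/\delta$. This proves (i).

The map $y(t)\mapsto y(s)$ is injective, so $\dim\cK$ is nondecreasing. Being periodic, it is
constant. By continuity and periodicity, the nonzero eigenvalues of $P^\circ$ have a lower bound
$c_0>0$. This gives (ii).
\end{proof}

The next lemma holds for every $\kappa$.

\begin{lemma}\label{lem:stable}
Let {\rm(A1)--(A3)} hold. Suppose that a solution of \eqref{ERE} satisfies $|P|+|\Pi|\le K_0$ and
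$P\ge\frac12P^\circ$ on an interval. Then on that interval there is a matrix function $\Sigma$ with
\begin{equation}\label{Sigma}
K^{-1}I\le\Sigma\le KI,\qquad\cL_\Th\Sigma\le-\tfrac12I .
\end{equation}
For the homogeneous system with $u=\Th X$ and for the $\Th$-path, both starting from $(t,x)$,
\begin{equation}\label{decay}
|y(s)|^2\le\E|X(s)|^2\le Ke^{-2\nu(s-t)}|x|^2,\qquad s\ge t .
\end{equation}
The constants $K,\nu>0$ depend only on $K_0$ and the coefficients.
\end{lemma}

\begin{proof}
Put $\Xi=\Th-\Th^\circ$. The first equation of \eqref{ERE}, completion of squares, and Young's
inequality give, respectively,
\[
\cL_\Th P=-M^\Th,\qquad
\cL_\Th P^\circ=-M^\Th+\Xi^\top(R+D^\top P^\circ D)\Xi,\qquad
\cL_\Th Y\le-\tfrac12I+K\Xi^\top\Xi .
\]
Thus $\cL_\Th(2P-P^\circ)\le-\Xi^\top R\,\Xi$. Since $2P-P^\circ\ge0$, the function
$\Sigma=Y+K_1(2P-P^\circ)$ satisfies \eqref{Sigma} for a large constant $K_1$. Estimate
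\eqref{decay} follows, because $y=\E X$.
\end{proof}

For $K_0\ge1$, call a solution {\it $K_0$-regular} on an interval if it satisfies there
\[
|P|+|\Pi|\le K_0,\qquad\tfrac12P^\circ\le P\le K_0P^\circ .
\]

\begin{proposition}\label{prop:bounds}
Let {\rm(A1)--(A3)} hold with $\kappa=2$. There are $K_0\ge1$ and $T_0>0$ such that, for every $T$,
$|P_T|+|\Pi_T|\le K_0$ on $[0,T]$ and $(P_T,\Pi_T)$ is $K_0$-regular on $[0,T-T_0]$. Every bounded
solution on $[0,\infty)$ is also $K_0$-regular.
\end{proposition}

\begin{proof}
Let $(P,\Pi)$ be either $(P_T,\Pi_T)$ or a bounded solution on $[0,\infty)$. In the second case set
$T=\infty$.

For finite $T$, \eqref{Prep} gives $P\ge P_T^\circ$. Also $0\le P_T^\circ\le P^\circ$, as one sees
by using the feedback $\Th^\circ$. Lemma \ref{lem:classical} and Lemma \ref{lem:kernel}(ii), applied
to $P^\circ-P_T^\circ$, provide $T_0$ such that $P\ge\frac12P^\circ$ on $[0,T-T_0]$. For $T=\infty$,
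It\^o's formula gives $P(t)\ge P^\circ_{t+L}(t)$ for all $L$, so $P\ge P^\circ$. Then the
$\Th$-paths decay exponentially by Lemma \ref{lem:stable}, and no boundary terms at infinity arise
below.

Let $z$ and $z^\circ=(y^\circ;\Th^\circ y^\circ)$ be the $\Th$-path and the $\Th^\circ$-path from
$(t,x)$. Write $H=\cN(P)+\hM$. All integrals without limits are over $[t,T]$. By \eqref{I1},
$M\le2\hM$, \eqref{pyth} and $H\ge\hM$,
\begin{align*}
P(t)[x]&\le\int\big\{H[z]+\hM[z]\big\}
\le\int\big\{H[z^\circ]-\hM[z^\circ-z]+\hM[z]\big\}\\
&=\int\big\{\cN(P)[z^\circ]+2\hM[z^\circ,z]\big\}.
\end{align*}
Identity \eqref{pyth} also gives $\int\hM[z]\le\Pi(t)[x]\le\int H[z^\circ]$. Hence, for every $c>0$,
\begin{equation}\label{apriori}
P(t)[x]\le(1+c)\int P[C_{\Th^\circ}y^\circ]+(c+c^{-1})\int\hM[z^\circ].
\end{equation}
From $\cL_{\Th^\circ}Y=-I$ we have
$\int_t^\infty\{Y[C_{\Th^\circ}y^\circ]+|y^\circ|^2\}\le Y(t)[x]$. Since $A_{\Th^\circ}$ is bounded,
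$\int_t^{t+1}|y^\circ|^2\ge c\,Y(t)[x]$ for some fixed $c\in(0,1)$. Therefore
\[
\int Y[C_{\Th^\circ}y^\circ]\le(1-c)Y(t)[x],\qquad\int\hM[z^\circ]\le KY(t)[x].
\]
Let $h\ge0$ be the least constant with $P\le hY$ on the whole interval. With this $c$,
\eqref{apriori} gives $h\le(1-c^2)h+K$. So $P$ is bounded uniformly in $T$. The same holds for
$\Pi$, since $0\le\Pi(t)[x]\le\int H[z^\circ]$.

Finally, let $h_0\ge0$ be the least constant with $P(t)[x]\le h_0Y(t)[x]$ for all $t$ and all
$x\in\cK(t)$. By Lemma \ref{lem:kernel}(i), \eqref{apriori} now gives $h_0\le(1-c^2)h_0$. Thus
$P(t)$ annihilates $\cK(t)$, and Lemma \ref{lem:kernel}(ii) yields $P\le K_0P^\circ$.
\end{proof}

\section{Exponential turnpike property of the equilibrium Riccati system}\label{sec:riccati}

The aim of this section is the following theorem.

\begin{theorem}\label{thm:riccati}
Let {\rm(A1)--(A3)} hold with $\kappa=2$. Then \eqref{ERE} has exactly one bounded solution
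$(P^*,\Pi^*)$ on $[0,\infty)$. This solution is $\tau$-periodic, and its gain $\Th^*$ is a
stabilizer. There are $K,\lambda>0$, independent of $T$, such that
\[
|P_T(t)-P^*(t)|+|\Pi_T(t)-\Pi^*(t)|+|\Th_T(t)-\Th^*(t)|\le Ke^{-\lambda(T-t)},\qquad t\in[0,T].
\]
\end{theorem}

We prepare the proof with an identity for two solutions. To show that $P_1\le(1+a)P_2$, one
extrapolates from $P_1$ beyond $P_2$ and asks whether the result is still nonnegative. The identity
says that the extrapolated matrix is the cost of the extrapolated path plus a remainder.

\begin{lemma}\label{lem:identity}
For $i=1,2$, let $(P_i,\Pi_i)$ be a solution of \eqref{ERE} with gain $\Th_i$, and let
$z_i=(y_i;\Th_iy_i)$ be a $\Th_i$-path. For a constant $a>0$ define
\begin{gather*}
U=P_2+\frac{P_2-P_1}a,\qquad V=P_1+\frac{P_1-P_2}a,\qquad
\zeta=z_2+\frac{z_2-z_1}a,\qquad\eta=\frac{z_1-z_2}a,\\
\cE=P_2[y_2]+\frac{P_2[y_2]-P_1[y_1]}a+\frac{2(1+a)}{a^2}\lan\Pi_1y_1-\Pi_2y_2,\,y_1-y_2\ran .
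\end{gather*}
Then
\begin{equation}\label{key}
-\dot\cE=\big(\cN(U)+M\big)[\zeta]+(1+a)\big(\cN(V)+2\hM-M\big)[\eta].
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=1+a$ and $\cN_i=\cN(P_i)$. Then $\eta$ is a path, $z_2=\zeta+\eta$, and
$z_1=\zeta+\rho\eta$. By \eqref{I1} and \eqref{I2},
\[
-a\dot\cE=\rho(\cN_2+M)[z_2]-(\cN_1+M)[z_1]
+2\rho(\cN_1+\hM)[z_1,\eta]-2\rho(\cN_2+\hM)[z_2,\eta].
\]
The terms containing $\cN_2$, $\cN_1$, $M$ and $\hM$ are, respectively,
\[
\rho\cN_2[\zeta]-\rho\cN_2[\eta],\qquad-\cN_1[\zeta]+\rho^2\cN_1[\eta],\qquad
aM[\zeta]-a\rho M[\eta],\qquad2a\rho\hM[\eta].
\]
Add them, and use $\rho P_2-P_1=aU$ and $\rho P_1-P_2=aV$.
\end{proof}

\begin{proposition}\label{prop:forget}
Let {\rm(A1)--(A3)} hold with $\kappa=2$, and let $K_0\ge1$. There are $K,\lambda>0$ such that any
two $K_0$-regular solutions on any interval $[0,T]$ satisfy
\[
d(t):=|P_1(t)-P_2(t)|+|\Pi_1(t)-\Pi_2(t)|+|\Th_1(t)-\Th_2(t)|\le Ke^{-\lambda(T-t)} .
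\]
\end{proposition}

\begin{proof}
Let $\alpha(t)$ be the least $a\ge0$ with $P_1(t)\le(1+a)P_2(t)$ and $P_2(t)\le(1+a)P_1(t)$.
Regularity gives $\alpha\le2K_0$ and $|P_1-P_2|\le K\alpha$. Take $\nu$ from Lemma
\ref{lem:stable}. For $\lambda\in(0,\nu]$, to be chosen last, put
\[
h=\max\Big\{1,\ \sup_{0\le t\le T}e^{\lambda(T-t)}\alpha(t)\Big\}<\infty .
\]
In Steps 1--3 the constants depend on neither $\lambda$ nor $h$.

\smallskip
{\it Step 1: $h$ controls $d$.} Applying \eqref{I2} to each solution gives
\[
-\tfrac d{ds}(\Pi_1-\Pi_2)[y_1,y_2]=\cN(P_1-P_2)[z_1,z_2]
\]
for arbitrary $\Th_i$-paths $z_i$. By \eqref{decay},
\[
|\Pi_1(t)-\Pi_2(t)|\le Ke^{-2\nu(T-t)}+K\int_t^Te^{-2\nu(s-t)}\alpha(s)\,ds .
\]
The gain is a Lipschitz function of $(P,\Pi)$ on bounded subsets of $\{P\ge0\}$. Hence
\begin{equation}\label{dh}
d(t)\le Khe^{-\lambda(T-t)} .
\end{equation}
It therefore suffices to bound $h$.

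\smallskip
{\it Step 2: a deterministic lower bound for $U$.} Let $0<L_1<L$ and $0\le t\le T-L$. Apply Lemma
\ref{lem:identity} with
\[
a=he^{-\lambda(T-t-L)} .
\]
On $[t,t+L]$ we have $\alpha\le a$, so $U\ge0$ and $V\ge0$ there. By \eqref{dh} and regularity,
$d\le K\min\{1,a\}$ on this interval. In particular $|U|\le K$.

Fix $s\in[t,t+L_1]$ and start both paths $z_i$ from $(s,x)$. Then $\cE(s)=U(s)[x]$, and $\zeta$ is
a path from $(s,x)$. Put $l=t+L-s$. Estimate \eqref{decay} and variation of constants give
\[
|y_i(t+L)|\le Ke^{-\nu l}|x|,\qquad|(y_1-y_2)(t+L)|\le K\min\{1,a\}\,l\,e^{-\nu l}|x| .
\]
Since $(1+a)a^{-2}\min\{1,a\}^2\le2$, the definition of $\cE$ shows that
\[
|\cE(t+L)|\le K(1+l)^2e^{-2\nu l}|x|^2\le\e|x|^2,\qquad\text{where }\e:=Ke^{-\nu(L-L_1)} .
\]
Because $M\le2\hM$, both terms on the right of \eqref{key} are nonnegative. Integrating over
$[s,t+L]$, we obtain
\begin{equation}\label{UG}
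U(s)\ge G(s)-\e I,\qquad G(s)[x]:=\min_z\int_s^{t+L_1}\big(\cN(U)+M\big)[z],
\end{equation}
where the minimum is over all paths from $(s,x)$.

\smallskip
{\it Step 3: comparison with the classical problem.} The minimization in \eqref{UG} is a standard
deterministic LQ problem. Its weight is bounded and nonnegative, with control block at least $R$.
Its optimal gain $\Psi$ is therefore bounded by a constant $K(L_1)$, and
\[
\dot G+GA_\Psi+A_\Psi^\top G+\big(\cN(U)+M\big)^\Psi=0,\qquad G(t+L_1)=0 .
\]
Use $u=\Psi X$ in the homogeneous stochastic system starting from $(t,x)$. It\^o's formula and
\eqref{UG} give
\[
G(t)[x]=\E\int_t^{t+L_1}\big\{M[Z]+(U-G)[C_\Psi X]\big\}ds
\ge P^\circ_{t+L_1}(t)[x]-\e K(L_1)|x|^2 .
\]
By Lemma \ref{lem:classical} and \eqref{UG}, we may fix first $L_1$ and then $L$ so that
$P^\circ(t)-U(t)\le\frac12c_0I$. The matrix on the left annihilates $\cK(t)$, by regularity. Lemma
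\ref{lem:kernel}(ii) now gives
\[
U(t)\ge\tfrac12P^\circ(t)\ge\frac1{2K_0}P_2(t).
\]
Put $\theta=1-1/(2K_0)$. Then $P_1(t)-P_2(t)=a(P_2(t)-U(t))\le\theta aP_2(t)$. The same argument
applies with the indices exchanged. Thus $\alpha(t)\le\theta a$.

\smallskip
{\it Step 4: conclusion.} We have shown that $e^{\lambda(T-t)}\alpha(t)\le\theta e^{\lambda L}h$ for
$t\le T-L$. For the remaining $t$, the left side is at most $2K_0e^{\lambda L}$. Choose $\lambda$ so
small that $\theta e^{\lambda L}<1$. Then $h\le2K_0e^{\lambda L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:riccati}]
For $T'\ge T$, apply Propositions \ref{prop:bounds} and \ref{prop:forget} on $[0,T-T_0]$, and use
the uniform bound on the rest of $[0,T]$. This gives
\[
|P_T-P_{T'}|(t)+|\Pi_T-\Pi_{T'}|(t)+|\Th_T-\Th_{T'}|(t)\le Ke^{-\lambda(T-t)},\qquad t\in[0,T].
\]
Hence $(P_T,\Pi_T)$ converges locally uniformly to a bounded pair $(P^*,\Pi^*)$, at the stated rate.
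Passing to the limit in the integral form of \eqref{ERE} shows that this pair is a solution. By
uniqueness, $(P_{T+\tau},\Pi_{T+\tau})(t+\tau)=(P_T,\Pi_T)(t)$, so the limit is $\tau$-periodic. Its
gain is a stabilizer by Lemma \ref{lem:stable}. Any other bounded solution is $K_0$-regular.
Applying Proposition \ref{prop:forget} on $[0,T]$ and letting $T\to\infty$ shows that it equals
$(P^*,\Pi^*)$.
\end{proof}

\section{The turnpike property}\label{sec:turnpike}

Assume (A1)--(A3) with $\kappa=2$. By \eqref{decay}, equation \eqref{phi} with coefficients
$(P^*,\Pi^*,\Th^*)$ has a unique bounded solution $\varphi^*$ on $[0,\infty)$, which is
$\tau$-periodic. Let $v^*$ be the corresponding function \eqref{v}, and consider
\begin{equation}\label{Xstar}
dX=(A_{\Th^*}X+Bv^*+b)\,ds+(C_{\Th^*}X+Dv^*+\sigma)\,dW .
\end{equation}
The difference of two solutions obeys the homogeneous closed-loop equation. By \eqref{decay}, some
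iterate of the map sending the law of $X(0)$ to the law of $X(\tau)$ is a strict contraction in the
quadratic Wasserstein distance. That map therefore has a unique fixed point with finite second
moment. Let $X^*$ solve \eqref{Xstar} from an $\mathscr F_0$-measurable initial value with this law,
and put $u^*=\Th^*X^*+v^*$. The pair $(X^*,u^*)$ is $\tau$-periodic in law and depends on neither
$T$ nor $x$.

\begin{theorem}\label{thm:turnpike}
Let {\rm(A1)--(A3)} hold with $\kappa=2$. There are $K,\lambda>0$ such that, for all $T>0$,
$x\in\R^n$ and $t\in[0,T]$, the equilibrium pair of Problem {\rm(TC)$_T$} satisfies
\begin{equation}\label{turnpike}
\E\Big[|X_T(t)-X^*(t)|^2+|u_T(t)-u^*(t)|^2\Big]
\le K\Big[(1+|x|^2)e^{-\lambda t}+e^{-\lambda(T-t)}\Big].
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:bounds}, Lemma \ref{lem:stable} applies to $\Th_T$ on $[0,T-T_0]$ with
constants independent of $T$. The gains are uniformly bounded, so \eqref{decay} extends to $[0,T]$.
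Decrease the rate in Theorem \ref{thm:riccati} so that $\lambda<\nu$.

The function $\chi=\varphi^*-\varphi_T$ solves $\dot\chi+A_{\Th_T}^\top\chi+f_T=0$, where
$|\chi(T)|\le K$ and, by Theorem \ref{thm:riccati}, $|f_T(s)|\le Ke^{-\lambda(T-s)}$. Hence
\[
|\chi(t)|\le Ke^{-\nu(T-t)}+K\int_t^Te^{-\nu(s-t)}e^{-\lambda(T-s)}ds\le Ke^{-\lambda(T-t)} .
\]
By \eqref{v}, the same bound holds for $v_T-v^*$. Since $\E|X^*|^2$ is bounded, the process
$k=(\Th_T-\Th^*)X^*+v_T-v^*$ satisfies $\E|k(s)|^2\le Ke^{-2\lambda(T-s)}$.

Put $\Delta=X_T-X^*$. Then $u_T-u^*=\Th_T\Delta+k$, and
\[
d\Delta=(A_{\Th_T}\Delta+Bk)\,ds+(C_{\Th_T}\Delta+Dk)\,dW .
\]
Take $\Sigma$ from \eqref{Sigma} for the gain $\Th_T$. On $[0,T-T_0]$, It\^o's formula and Young's
inequality give
\[
\tfrac d{ds}\E\Sigma[\Delta]\le-\tfrac14\E|\Delta|^2+K\E|k|^2
\le-K^{-1}\E\Sigma[\Delta]+Ke^{-2\lambda(T-s)} .
\]
Integration proves \eqref{turnpike} on this interval, with a possibly smaller $\lambda$. The
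remaining interval has length at most $T_0$. On it, Gronwall's inequality shows that
$1+\E|\Delta|^2$ grows by at most a fixed factor. This proves \eqref{turnpike} there as well.
\end{proof}

\section{Universality and loss of the turnpike above the threshold}\label{sec:above}

From now on $\kappa>2$ is fixed, $m=1$, and the cost is \eqref{model}. Only the state equation will
vary. Let $e_1,\dots,e_n$ be the standard basis, and put
\[
{\bf e}=e_1+\dots+e_n,\qquad\cO=(0,\infty)^n,\qquad\psi(a)=\frac{\kappa-2-a}{(1+a)^2}.
\]
Given an index $i$, a number $g\ge0$ and a vector $w\in[0,\infty)^n$ with $w_i>0$, define the
{\it elementary coefficients}
\begin{equation}\label{elem}
\begin{gathered}
A=-\tfrac12\big(I+c^2e_ie_i^\top\big),\qquad B=0,\qquad C=c\,e_ie_i^\top,\\
D=(\sqrt{w_1},\dots,\sqrt{w_n})^\top,\qquad c=\sqrt{g/w_i}.
\end{gathered}
\end{equation}
A {\it switched system} has bounded measurable $\tau$-periodic coefficients that are elementary at
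each time, with $b=e_1$ and $\sigma=0$.

For such a system $A+A^\top+C^\top C=-I$, so zero is a stabilizer. Thus (A1)--(A3) hold. The
hypotheses of \cite[Theorem 6.1]{SYZ} hold too, so the precommitted optimal pair has a periodic
exponential turnpike. By \eqref{v}, the equilibrium has $v_T=0$. The mean $y=\E X_T$ solves
$\dot y=Ay+e_1$ and does not depend on $T$. Since $A$ is diagonal and $-K\le A_{11}\le-\frac12$,
\begin{equation}\label{mean}
\E u_T(t)=\Th_T(t)y(t),\qquad\liminf_{t\to\infty}y_1(t)>0 .
\end{equation}

If $P=\diag(p)$ with $p\in[0,\infty)^n$, the coefficients \eqref{elem} give
\begin{equation}\label{gain}
\Th=\theta e_i^\top,\qquad\theta=-\frac{\sqrt g\,p_i}{1+\lan w,p\ran},\qquad
C_\Th^\top PC_\Th=\big[c^2p_i-(2+\lan w,p\ran)\theta^2\big]e_ie_i^\top .
\end{equation}
Also $M^\Th=\kappa I+\kappa\theta^2e_ie_i^\top$. So the first equation of \eqref{ERE} does not
involve $\Pi$ and preserves diagonal matrices. In reversed time it reads
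\begin{equation}\label{field}
p'=\kappa{\bf e}-p+g\,p_i^2\,\psi(\lan w,p\ran)\,e_i .
\end{equation}
The last term is bounded above on $[0,\infty)^n$, and $p_j'=\kappa$ where $p_j=0$. Hence solutions
exist for all positive reversed times and remain in $[0,\infty)^n$. The {\it period map} $\cF$ of a
switched system sends the diagonal of $P(\tau)$ to the diagonal of $P(0)$. In particular,
\begin{equation}\label{orbit}
P_{l\tau}(j\tau)=\diag\big(\cF^{\,l-j}(0)\big),\qquad0\le j\le l .
\end{equation}

The constant $2$ in Theorem \ref{thm:turnpike} cannot be increased even for scalar systems with
constant coefficients.

\begin{example}\label{ex:scalar}
Let $n=1$. As $w\downarrow0$, the function $(p-\kappa)/(p^2\psi(wp))$ converges uniformly on
$[\kappa,4\kappa]$ to $(p-\kappa)/((\kappa-2)p^2)$, whose only maximum point is $2\kappa$. Fix a
small $w>0$. The maximum $g$ of the first function is then attained only in the interior. Let $p_*$
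be its first maximum point.

With these constants, the right side of \eqref{field} is positive on $[0,p_*)$ and has a zero of
order at least two at $p_*$. The solution with $p(0)=0$ increases to $p_*$ and satisfies
$p'\le K(p_*-p)^2$. Hence $p_*-p(s)\ge K^{-1}(1+s)^{-1}$. By \eqref{mean} and \eqref{gain},
\[
\lim_{T\to\infty}|\E u_T(t)-\E u_{2t}(t)|\ge K^{-1}(1+t)^{-1}\qquad\text{for large }t .
\]
So \eqref{turnpike} holds for no pair $(X^*,u^*)$ independent of $T$.
\end{example}

For $n\ge2$ much more than the rate is lost.

\begin{theorem}\label{thm:universal}
Let $\kappa>2$ and $n\ge2$. Let $\bD\subset\cO$ be a closed ball, $f:\bD\to\cO$ a smooth
orientation-preserving embedding, and $\pi:[0,1]\to\cO\setminus f(\bD)$ an affine map, possibly
constant. For every integer $\ell\ge1$ and every $\e>0$ there are switched systems, indexed by
$\mu\in[0,1]$, whose period maps $\cF_\mu(p)$ are continuous in $(\mu,p)$ and satisfy
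\[
\|\cF_\mu-f\|_{C^\ell(\bD)}<\e,\qquad|\cF_\mu(0)-\pi(\mu)|<\e .
\]
These systems can be chosen with $(i,g,w)=(1,1,e_1)$ on an interval $[0,\tau_0]$, $\tau_0>0$. On
this interval and its translates by multiples of $\tau$, the gain is $-p_1(1+p_1)^{-1}e_1^\top$.
\end{theorem}

Fast switching produces sums of the nonlinear terms in \eqref{field}, but only with nonnegative
coefficients $g$. Before proving the theorem we show that this is no restriction. Let $\mathscr C$
be the convex cone generated by the functions $p\mapsto\psi(\lan w,p\ran)$, $w\in\cO$. Fix a cube
$\bB=[0,\rho]^n$, and put $\bB_\eta=\{p\in\bB:\lan{\bf e},p\ran\ge\eta\}$.

\begin{lemma}\label{lem:dense}
Let $\kappa>2$. For every smooth function $h$ on $\bB$ and every $\eta>0$ there is
$\tilde h\in\mathscr C$ such that
\[
\tilde h\ge h-\eta\ \text{ on }\bB,\qquad\|\tilde h-h\|_{C^\ell(\bB_\eta)}\le\eta .
\]
\end{lemma}

\begin{proof}
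Let $\mathscr G$ be the set of smooth functions on $\bB$ that have this property for every $\eta$.
It is a convex cone containing $\mathscr C$, and it contains every smooth $C^\ell(\bB)$-limit of its
elements.

Put $\beta=(\kappa-2)/(\kappa-1)$. Since $\kappa>2$, we have $0<\beta<1$. Differentiating
$t^\beta/(1+ta)$ in $t$ shows that
\begin{equation}\label{mellin}
\int_0^\Lambda\psi(ta)\,t^{\beta-1}dt=\frac{(\kappa-1)\Lambda^\beta}{1+\Lambda a},\qquad a\ge0 .
\end{equation}
Take $a=\lan w,p\ran$ with $w\in\cO$. The right side is nonnegative on $\bB$. As
$\Lambda\to\infty$ it tends to zero in $C^\ell(\bB_\eta)$ for every $\eta$, because $\beta<1$.
For $\gamma>0$ and $\Lambda>1+\gamma$, the part of the integral outside $[1,1+\gamma]$ is a
$C^\ell(\bB)$-limit of elements of $\mathscr C$, because the weight $t^{\beta-1}$ is positive and
integrable. Letting $\Lambda\to\infty$, we conclude that
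\[
-\int_1^{1+\gamma}\psi(t\lan w,\cdot\ran)\,t^{\beta-1}dt\in\mathscr G .
\]
Dividing by $\gamma$ and letting $\gamma\downarrow0$ gives $-\psi(\lan w,\cdot\ran)\in\mathscr G$.

Thus $\mathscr G$ contains every smooth function in the closed linear span of $\mathscr C$.
Differentiating in $w$ and then letting $w\to0$ shows that this closed span contains
$\psi^{(k)}(0)$ times every monomial of degree $k$. Now
\[
\psi^{(k)}(0)=(-1)^kk!\,\big[(\kappa-1)(k+1)-1\big]\ne0 .
\]
So $\mathscr G$ contains all polynomials, and hence all smooth functions on $\bB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
We work in reversed time $s\in[0,\tau]$.

\smallskip
{\it Step 1: a smooth field with the required period map.} Let $\phi_s$ be the flow of
$\kappa{\bf e}-p$. Both $\phi_\tau|_{\bD}$ and $f$ are orientation-preserving embeddings of $\bD$ in
the connected manifold $\cO$. By the disc theorem \cite[Chapter 8, Theorem 3.1]{Hirsch}, two such
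embeddings differ by a compactly supported smooth isotopy of $\cO$. So there is such an isotopy
$\chi_s$ with $\chi_0={\rm id}$ and $\chi_\tau\circ\phi_\tau=f$ on $\bD$.

The set $\cO\setminus f(\bD)$ is the image under $\chi_\tau$ of the complement of a ball. It is
connected, as $n\ge2$, and it contains $\chi_\tau(\phi_\tau(0))$. After composing with an isotopy
compactly supported in this set, we may assume that $\chi_\tau(\phi_\tau(0))=\pi(0)$. Let $\xi_s$ be
the flow of a smooth field that is compactly supported in the same set and equals $\pi(1)-\pi(0)$ on
the segment $\pi([0,1])$. The maps
\[
\xi_{\mu s/\tau}\circ\chi_s\circ\phi_s,\qquad0\le s\le\tau,
\]
form a flow whose time-$\tau$ map equals $f$ on $\bD$ and sends $0$ to $\pi(\mu)$. Its vector field
differs from $\kappa{\bf e}-p$ only on a fixed compact subset of $\cO$. It can therefore be written
as
\begin{equation}\label{target}
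\kappa{\bf e}-p+\sum_{i=1}^np_i^2\,h_i(\mu,s,p)\,e_i ,
\end{equation}
with smooth functions $h_i$ that vanish near $p=0$. Choose $\rho$ so that all trajectories from
$\bD\cup\{0\}$ stay in $[0,\rho-1]^n$.

\smallskip
{\it Step 2: approximation within the cone.} Apply Lemma \ref{lem:dense} at finitely many values of
$(\mu,s)$, and combine the results by a smooth partition of unity in $(\mu,s)$. For any $\eta>0$
this gives functions $\tilde h_i(\mu,s,\cdot)\in\mathscr C$ that satisfy the two estimates of the
lemma for all $(\mu,s)$. Replacing $h_i$ by $\tilde h_i$ in \eqref{target} produces a field
\begin{equation}\label{relaxed}
\kappa{\bf e}-p+\sum_{k=1}^Ng_k(\mu,s)\,p_{i_k}^2\,\psi(\lan w^k,p\ran)\,e_{i_k},
\end{equation}
with smooth $g_k\ge0$ and $w^k\in\cO$.

The trajectories of \eqref{target} from $\bD$ stay in a compact subset of $\cO$. By continuous
dependence, the time-$\tau$ map of \eqref{relaxed} tends to $f$ in $C^\ell(\bD)$ as $\eta\to0$,
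uniformly in $\mu$.

Now consider the trajectory from $0$. For small $\eta$, the one-sided bound on $\tilde h_i$ shows
that every component of \eqref{relaxed} is at least $1$ on the simplex
$\{p\in\bB:\lan{\bf e},p\ran\le\eta\}$. The trajectory leaves this simplex by time $\eta$ and cannot
return. Afterwards, while it remains in $\bB$, the two fields differ along it by at most $K\eta$.
Gronwall's inequality, with the Lipschitz constant of \eqref{target}, keeps it within $K\eta$ of the
trajectory of \eqref{target}. Thus it stays in $\bB$ and ends within $K\eta$ of $\pi(\mu)$. Fix
$\eta$ so that both errors are below $\e/2$.

\smallskip
{\it Step 3: switching.} Divide $[0,\tau]$ into $jN$ equal intervals. On those whose number is
congruent to $k$ modulo $N$, use the field \eqref{field} with
$(i,g,w)=(i_k,Ng_k(\mu,s),w^k)$. On the last interval use $(1,1,e_1)$ instead.

The difference between this field and \eqref{relaxed} is bounded in $C^{\ell+1}(\bB)$ uniformly in
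$j$. Its integral over $[0,s]$ is $O(1/j)$ in the same norm, uniformly in $(\mu,s)$. Integration by
parts and Gronwall's inequality, applied to the equation and its variational equations, show that
the time-$\tau$ maps converge as $j\to\infty$, both in $C^\ell(\bD)$ and at $0$. This is the usual
relaxation argument; see \cite[Chapter 8]{AS}.

Take $j$ large, reverse time, and extend the coefficients \eqref{elem} periodically. The last
interval becomes $[0,\tau_0]$. The weights $g_k$ are continuous in $\mu$, so $\cF_\mu(p)$ is
continuous in $(\mu,p)$. The formula for the gain is \eqref{gain}.
\end{proof}

Recall that a binary sequence is {\it normal} if every word of length $k$ occurs in it with
frequency $2^{-k}$, for all $k$.

\begin{corollary}\label{cor:chaos}
Let $\kappa>2$ and $n=2$. There are disjoint compact intervals $I_0,I_1$ such that, for every
binary sequence $(\omega_j)_{j\ge1}$, some switched system has
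\[
\Th_{j\tau}(0)e_1\in I_{\omega_j}\qquad\text{for all }j\ge1 .
\]
If the sequence is normal, the system can be chosen so that the following also hold.

{\rm(i)} For every initial state and every locally square integrable $\bar u:[0,\infty)\to\R$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T|\E u_T(t)-\bar u(t)|^2dt>0 .
\]

{\rm(ii)} System \eqref{ERE} has uncountably many bounded solutions on $[0,\infty)$ that are locally
uniform limits of $(P_T,\Pi_T)$ along sequences $T\to\infty$.
\end{corollary}

\begin{proof}
Use the coordinates $(a_1,a_2)=p-(20,20)$. Let $\bD=\{a_1^2+a_2^2\le4\}$, and take the H\'enon map
and the segment
\[
f(a_1,a_2)=\Big(3-5a_1^2-\frac{a_2}4,\ \frac{a_1}4\Big),\qquad\pi(\mu)=\Big(4\mu-2,\ \frac34\Big).
\]
The map $f$ is injective with Jacobian determinant $1/16$. Its image lies in
$\cO\cap\{|a_2|\le\frac12\}$, so Theorem \ref{thm:universal} applies. Take $\e=1/8$ and $\ell=1$.
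Consider the strips
\[
\mathbb S_0=[-1,-\tfrac12]\times[-1,1],\qquad\mathbb S_1=[\tfrac12,1]\times[-1,1].
\]
Each $\cF_\mu$ maps both strips into $\{|a_2|\le1\}$. It maps their sides $|a_1|=1$ into
$\{a_1<-1\}$, and their sides $|a_1|=\frac12$ into $\{a_1>1\}$.

Call a curve {\it crossing} if it lies in $\{|a_2|\le1\}$ and joins $\{a_1<-1\}$ to $\{a_1>1\}$.
The curve $\mu\mapsto\cF_\mu(0)$ is crossing on $[0,1]$. Suppose that $\mu\mapsto\cF_\mu^{\,j}(0)$
is crossing on a closed interval. On some closed subinterval it stays in $\mathbb S_{\omega_j}$ and
joins the two vertical sides of that strip. Then $\mu\mapsto\cF_\mu^{\,j+1}(0)$ is crossing on this
subinterval. These nested intervals have a common point $\mu$, for which
$\cF_\mu^{\,j}(0)\in\mathbb S_{\omega_j}$ for all $j\ge1$. By \eqref{orbit}, the first assertion
holds with $I_0,I_1$ the images of $[19,\frac{39}2]$ and $[\frac{41}2,21]$ under
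$p_1\mapsto-p_1/(1+p_1)$.

Fix this system. The orbit of $0$ is bounded, so $P_{l\tau}$ and $\Th_{l\tau}$ are bounded uniformly
in $l$. So is $\Pi_{l\tau}$, because $B=0$ and $A\le-\frac12I$. By \eqref{ERE}, the pairs
$(P_{l\tau},\Pi_{l\tau})$ are uniformly Lipschitz in time.

(i) If $\omega_{l-j}\ne\omega_{l-j+1}$, the first diagonal entries of $P_{l\tau}(j\tau)$ and
$P_{(l+1)\tau}(j\tau)$ differ by at least $1$. They then differ by at least $\frac12$ on
$[j\tau,j\tau+\tau_1]$, for a fixed $\tau_1\in(0,\tau_0]$. By \eqref{mean}, the difference
$|\E u_{l\tau}-\E u_{(l+1)\tau}|$ has a fixed positive lower bound on this interval, once $j$ is
large. By normality, such indices $j<l$ have limiting proportion $\frac12$. Hence
\[
\liminf_{l\to\infty}\frac1l\int_0^{l\tau}|\E u_{l\tau}-\E u_{(l+1)\tau}|^2dt>0,
\]
and the triangle inequality gives (i).

(ii) Let $(\omega'_j)_{j\ge0}$ be any binary sequence. By normality there are $l_k>k$ with
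$\omega_{l_k-j}=\omega_j'$ for $0\le j\le k$. By the Arzel\`a--Ascoli theorem, a subsequence of
$(P_{l_k\tau},\Pi_{l_k\tau})$ converges locally uniformly to a bounded solution $(P,\Pi)$. The
diagonal of $P(j\tau)$ lies in $\mathbb S_{\omega_j'}$ for every $j$. Different sequences $\omega'$
therefore give different solutions.
\end{proof}

The last result shows that nonconvergence does not depend on fine tuning, on diagonal structure, or
on the choice $B=0$.

\begin{corollary}\label{cor:open}
Let $\kappa>2$, $n=2$ and $k\ge2$. There is a switched system for which $P_{j\tau}(0)$ approaches a
cycle of $k$ distinct matrices as $j\to\infty$. The same is true after every $\tau$-periodic
perturbation of $A,B,C,D$ and of the symmetric weights $M,\hM$ that is sufficiently small in the
uniform norm.
\end{corollary}

\begin{proof}
Let $\bD$ be the unit disc centered at $(2,2)$, with polar coordinates $(\varrho,\vartheta)$. Let
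$f$ be the time-one map of the smooth field
\[
\dot\varrho=\varrho\big(\tfrac14-\varrho^2\big),\qquad\dot\vartheta=-\varrho^k\sin k\vartheta,
\]
followed by the rotation through $2\pi/k$. Then $f(\bD)$ is a smaller concentric disc, and the
points $(\frac12,2\pi j/k)$ form a hyperbolic attracting $k$-cycle. Let $\pi$ be a constant point on
the ray $\vartheta=0$, strictly between the boundaries of the two discs. It lies in the basin of the
cycle. A hyperbolic attracting cycle persists under $C^1$-small perturbations, and so does the
convergence to it of points near a given point of its basin. Theorem \ref{thm:universal} therefore
gives a switched system whose period map has such a cycle, attracting $0$.

Now consider the period map of \eqref{ERE} on all symmetric pairs $(P,\Pi)$ near the closure of the
orbit of $(0,0)$. For the coefficients \eqref{elem}, the gain is a multiple of $e_i^\top$ even when
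$P$ is not diagonal. So in reversed time $P_{12}'=(A_{11}+A_{22})P_{12}$. The matrix $\Pi$ does not
affect $P$, and it solves an affine equation with linear part $\Pi A+A\Pi$, where
$A\le-\frac12I$. Order the variables as $P_{12}$, the diagonal of $P$, and $\Pi$. The derivative of
the full period map is then block triangular, and its first and last diagonal blocks are strict
contractions. Hence the cycle lifts to a hyperbolic attracting $k$-cycle of the full period map,
attracting $(0,0)$. Locally, this map depends continuously in $C^1$ on the coefficients. The same
persistence argument completes the proof.
\end{proof}

\end{document}
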